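# The inverse waveguide eigenvalue problem at a single frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leaky modes of an open periodic waveguide solve a nonlinear eigenvalue problem (NEP) with infinitely many square roots. Its eigenvalues therefore lie on a Riemann surface with infinitely many sheets. We ask whether these eigenvalues, with their sheets and multiplicities, at one frequency, determine the two-dimensional waveguide. We consider lossless waveguides bounded by two homogeneous claddings that differ from the adjacent exterior media. The two exterior media must be different, and a discrete set of frequencies is excluded. We prove that the eigenvalues determine the specular reflection coefficients and all principal minors of the boundary Green's matrix. Suppose also that one cladding covers a rectangular or trapezoidal grating whose minimal period is the period of the problem. Then the eigenvalues determine the index of refraction among all cladded waveguides, up to translation and reflection. The rest of the interior need only be bounded and measurable. Some additional condition is necessary: we construct non-congruent waveguides with smooth interiors that have the same eigenvalues on every sheet.

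## 1. Introduction

Time-harmonic waves in a lossless medium with period 1 in $z$ satisfy

$$\Delta u+q(x,z)u=0,\qquad q=\omega^2\eta^2,\tag{1.1}$$

where $\omega$ is the frequency and $\eta$ is the index of refraction. Let $\mathbb T=\mathbb R/\mathbb Z$. We assume that $q\in L^\infty(\mathbb R\times\mathbb T)$ is real, and that $q=\kappa_-^2$ for $x<x_-$ and $q=\kappa_+^2$ for $x>x_+$, with $\kappa_\pm>0$. The substitution $u=e^{\gamma z}v$, with $v$ periodic in $z$, gives

$$\Delta v+2\gamma v_z+(\gamma^2+q)v=0.\tag{1.2}$$

Finding $\gamma$ for fixed $\omega$ is the waveguide eigenvalue problem of Jarlebring, Mele and Runborg [9]. They eliminate the exterior with Dirichlet-to-Neumann (DtN) maps. The result is a NEP with one square root for each Fourier harmonic on each side.

The signs of these roots must be chosen. Decaying fields are used in [9], radiating leaky waves need other signs, and analytic continuation in $\gamma$ produces all finite sign changes. The object that does not depend on this choice is the set of eigenvalues on the whole Riemann surface. We ask whether this set determines $q$.

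Two assumptions are made throughout.

**(A)** The four numbers $\pm\kappa_-,\pm\kappa_+$ are distinct modulo $2\pi$. If the two exterior media differ, this excludes only a discrete set of frequencies.

**(B)** The waveguide is *cladded*: there are $0<\delta<(x_+-x_-)/2$ and constants $c_\pm\ne\kappa_\pm^2$ such that $q=c_-$ for $x_-<x<x_-+\delta$ and $q=c_+$ for $x_+-\delta<x<x_+$.

The period and $\kappa_\pm$ are regarded as known, whereas $x_\pm$, $\delta$ and $c_\pm$ are not. Under (A) and (B) we prove three results:

- The eigenvalues determine the specular reflection coefficients and all principal minors of the boundary Green's matrix (Theorem 3.3).
- If a cladding covers a rectangular or trapezoidal grating of minimal period 1, they determine $q$ up to translations and $z\mapsto -z$. The competing waveguide is an arbitrary cladded one (Theorem 4.6).
- Without a further condition, uniqueness fails, even for smooth and almost homogeneous interiors (Theorem 5.1).

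Recovery from resonances is well developed in one dimension [11, 17]. The closest result is that of Christiansen [3] for steplike potentials, where the Riemann surface has four sheets. On the cylinder, with energy as the spectral parameter, Christiansen [4] showed that resonances distinguish the zero potential among smooth real potentials. Uniqueness theorems for periodic structures typically use richer data, such as scattering amplitudes at all frequencies [7], or eigenvalues together with boundary values of eigenfunctions [10]. We use no amplitudes and no eigenfunctions, and no high-frequency limit is available. Isospectral gratings have been obtained by changes of coordinates [5], which in general produce anisotropic media. Our examples stay within the scalar equation (1.1).

Several ingredients come from earlier work. The relation between sign changes and principal minors goes back to Le Couteur [12] and Newton [14]. We apply Loewy's theorem on principal minors [13], and Bukhgeim's uniqueness theorem [2] in the form proved in [1]. Lemma 4.1 follows the corner argument of Elschner and Hu [6]. Section 5 uses the classical twice-iterated Moutard transformation; see [15].

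Two difficulties are specific to our problem. Hadamard factorization is not available on a surface of infinite genus, and Section 3 replaces it with a Liouville argument. Principal minors leave a $\gamma$-dependent diagonal similarity undetermined, and Section 4 removes it.

We write $G[Y,Z]$ for the submatrix of $G$ with rows $Y$ and columns $Z$, and $G[E]=G[E,E]$. The order of a meromorphic function at $P$ is $\operatorname{ord}_P$. A tilde marks quantities belonging to a second waveguide $\tilde q$ with the same $\kappa_\pm$.

## 2. The NEP on the Riemann surface

### 2.1. Continuation of the DtN maps

Let $I=\{-,+\}\times\mathbb Z$ and $\gamma_k=\gamma+2\pi ik$. For $j=(\sigma,k)\in I$ we put $|j|=|k|$, $j+n=(\sigma,k+n)$ and $-j=(\sigma,-k)$. The exterior harmonics are $e^{s_j|x-x_\sigma|}e^{2\pi ikz}$, where

$$s_j^2=-(\gamma_k^2+\kappa_\sigma^2).\tag{2.1}$$

Define

$$X=\{P=(\gamma,s):\ \text{(2.1) holds for all } j,\ \ \operatorname{Re}s_j<0\text{ for all but finitely many }j\}.$$

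For bounded $\gamma$ and large $|j|$, the two roots in (2.1) are holomorphic and equal to $\pm2\pi|j|+O(1)$. The zeros of the right-hand sides are simple and purely imaginary, and they are distinct by (A). Hence $X$ is a Riemann surface. Its local coordinate is $\gamma$, or $s_j$ where $s_j=0$.

A loop around a zero of $s_j$ changes the sign of $s_j$ and nothing else, so $X$ is connected. We denote this sign change by $\iota_j$.

Let $S_0=(x_-,x_+)\times\mathbb T$ and $H=H^1(S_0)$. For $v\in H$, let $v_j=(v,e_j)_H$ be the $k$th Fourier coefficient of $v(x_\sigma,\cdot)$; this defines $e_j\in H$. For any sequence $s$ with $s_j+2\pi|j|$ bounded, define $M(\gamma,s)$ by

$$(Mv,w)_H=\int_{S_0}\big(\nabla v\cdot\nabla\bar w-2\gamma v_z\bar w-(\gamma^2+q)v\bar w\big)-\sum_js_jv_j\bar w_j .\tag{2.2}$$

On $X$ this is a holomorphic family of Fredholm operators of index zero. On the part where all $\operatorname{Re}s_j<0$, it is the NEP of [9] before discretization.

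A point $P\in X$ is an *eigenvalue* if $M(P)$ is not invertible. Near any point, $M$ is coercive on a subspace of finite codimension. Eliminating this subspace leaves a finite Schur complement. The order of its determinant at $P$ is the usual algebraic multiplicity $m(P)$, which does not depend on the subspace [8]. Lemma 3.1 below shows that $m(P)$ is finite.

Two waveguides are *isospectral* if $m=\tilde m$ on $X$.

### 2.2. The Green's matrix

The boundary Green's matrix is

$$G_{jl}=(M^{-1}e_l)_j,\qquad j,l\in I.$$

The equation $Mv=e_l$ means that $v$ solves (1.2) and that $(\partial_\nu v)_j-s_jv_j=\delta_{jl}$, where $\nu$ is the outward normal.

Let $h$ be a finitely supported sequence, viewed also as a diagonal matrix. It may depend holomorphically on $P$. Put

$$M^h=M(\gamma,s+h)=M-\sum_j h_je_je_j^*.$$

Choose the coercive subspace so that $v_j=0$ on the support of $h$. The quotient of the two Schur determinants is then $\det(1-hG)$. If it is not identically zero, the multiplicity and the Green's matrix of $M^h$ satisfy

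$$m^h(P)=m(P)+\operatorname{ord}_P\det(1-hG),\qquad G^h=(1-Gh)^{-1}G.\tag{2.3}$$

Up to sign, the coefficients of the polynomial $h\mapsto\det(1-hG)$ are the finite principal minors of $G$.

The sign change $\iota_j$ corresponds to $h_j=-2s_j$. Its determinant

$$R_j=1+2s_jG_{jj}$$

is minus the specular reflection coefficient of harmonic $j$ at $x=x_\sigma$. We have

$$R_j\cdot(R_j\circ\iota_j)=1,\qquad \operatorname{ord}_PR_j=m(\iota_jP)-m(P).\tag{2.4}$$

Near a zero of $s_j$ we have $R_j=f(-s_j)/f(s_j)$, where $f$ is the Schur determinant. Therefore

$$R_j(P)=(-1)^{m(P)}\quad\text{if }s_j=0\text{ at }P.\tag{2.5}$$

Taking adjoints, multiplying by $e^{-2\pi iz}$, and conjugating give, respectively,

$$G_{jl}(-\bar\gamma,\bar s)=\overline{G_{lj}(\gamma,s)},\tag{2.6a}$$

$$G_{jl}\big(\gamma+2\pi i,(s_{p+1})_{p\in I}\big)=G_{j+1,l+1}(\gamma,s),\tag{2.6b}$$

$$G_{-j,-l}\big(\bar\gamma,(\bar s_{-p})_{p\in I}\big)=\overline{G_{jl}(\gamma,s)}.\tag{2.6c}$$

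Replacing $q$ by $q(x,-z)$ transposes the system for the Fourier coefficients, and hence transposes $G$. Replacing $q$ by $q(x,z+\tau)$ conjugates $G$ by $\operatorname{diag}(e^{2\pi ik\tau})$. These operations and translations in $x$ preserve $m$. We call waveguides related by them *congruent*.

## 3. From eigenvalues to principal minors

### 3.1. Elimination of the cladding

The cladding makes the sign of a high harmonic almost irrelevant to the interior. This yields estimates that are uniform over all sheets.

Let $t_j^2=-(\gamma_k^2+c_\sigma)$ and

$$a_j=\cosh(t_j\delta)-s_j\frac{\sinh(t_j\delta)}{t_j},\qquad b_j=s_j\cosh(t_j\delta)-t_j\sinh(t_j\delta),\qquad \mu_j=\frac{b_j}{a_j}.$$

The functions $a_j$ and $b_j$ are entire in $(\gamma,s_j)$. They are the value and the outward derivative, at depth $\delta$, of the exterior harmonic continued through the cladding. A prime on $a_j$ or $\mu_j$ denotes composition with $\iota_j$.

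Let $M^\circ$ be the operator (2.2) on $(x_-+\delta,x_+-\delta)\times\mathbb T$, with $\mu$ in place of $s$. Let $G^\circ$ be its Green's matrix. At points of $X$ where all $a_j\neq0$, $M$ is invertible exactly when $M^\circ$ is. Solving in the cladding gives

$$G_{jl}=\frac{G^\circ_{jl}}{a_ja_l}+\delta_{jl}\frac{\sinh(t_j\delta)}{t_ja_j},\tag{3.1}$$

and consequently

$$R_j=\frac{a_j'}{a_j}Q_j,\qquad Q_j=1-(\mu_j'-\mu_j)G^\circ_{jj},\qquad \mu_j'-\mu_j=-\frac{2s_j}{a_ja_j'}.\tag{3.2}$$

Restrict to $|\gamma|<r$, where $r\ge1$. Call $j$ *high* if $|j|>C_0r$ and *low* otherwise, with $C_0$ a large constant. For high $j$ choose $\operatorname{Re}t_j>0$. Since $t_j^2-s_j^2=\kappa_\sigma^2-c_\sigma\ne0$,

$$a_j=\frac{e^{t_j\delta}(t_j-s_j)(1+\theta_j)}{2t_j},\qquad \mu_j=-t_j\frac{1-\theta_j}{1+\theta_j},\qquad \theta_j=e^{-2t_j\delta}\frac{(t_j+s_j)^2}{\kappa_\sigma^2-c_\sigma}.\tag{3.3}$$

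For *both* signs of $s_j$, it follows that

$$|\theta_j|\le\tfrac12,\qquad \operatorname{Re}\mu_j\le0,\qquad \big|\mu_j+2\pi|j|\big|\le Cr,\qquad |\theta_j|+|\mu_j'-\mu_j|\le Ce^{-\delta|j|}.\tag{3.4}$$

We may therefore allow infinitely many sign changes in $M^\circ$. Let $\bar X_r$ be the set of all solutions of (2.1) with $|\gamma|<r$. It is the product of a finite-sheeted Riemann surface and the compact space of sign sequences for the high indices.

**Lemma 3.1 (Determinant).** *There is a continuous function $F$ on $\bar X_r$, holomorphic for fixed high signs, with the following properties. The constants do not depend on $r$.*

1. *$F$ does not vanish identically on any connected component. Where all $a_j\ne0$, we have $F\neq0$ exactly when $M^\circ$ is invertible.*
2. *$F(M^\circ)^{-1}$ is holomorphic for fixed high signs, and $|F|+\|F(M^\circ)^{-1}\|\le e^{Cr^3}$.*
3. *For low $j$, $R_j=(F\circ\iota_j)/F$ on $X\cap\bar X_r$.*
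4. *If $P_0\in X$ is not an eigenvalue and all $a_j(P_0)\ne0$, then $|F(P_0)|\ge e^{-C(P_0)r^3}$ for large $r$.*

Each component of $X$ over $\operatorname{Re}\gamma<0$ or $\operatorname{Re}\gamma>0$ is a copy of that half-plane. We call it a *half-sheet*.

**Lemma 3.2 (Growth).** *Let $U$ be a finite product of integer powers of functions $R_j,\tilde R_j$ and nonzero off-diagonal entries of $G,\tilde G$. If $U$ has no zeros or poles on a half-sheet, then there is a constant $C$ such that, on that half-sheet,*

$$\big|\log|U|\big|\le C\big(1+|\gamma|+|\operatorname{Re}\gamma|^{-1}\big)^C .$$

Both lemmas are proved in Appendix A.

### 3.2. A Liouville argument

**Theorem 3.3 (Eigenvalues determine principal minors).** *Assume (A), and let $q,\tilde q$ be isospectral cladded waveguides. Then $R_j=\tilde R_j$ for all $j$, and $\det G[E]=\det\tilde G[E]$ for every finite $E\subset I$.*

*Proof.* We use the same $\delta$ and $C_0$ for both waveguides. By (2.4), $R_j/\tilde R_j$ has no zeros or poles. Thus

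$$\Phi_j=\log|R_j/\tilde R_j|$$

is harmonic on $X$, and $\Phi_j\circ\iota_j=-\Phi_j$. We show first that $\Phi_j$ is bounded, and then that it vanishes.

*Step 1: bounded $\gamma$.* Put

$$C_*=\max_\sigma\left|\log\left|\frac{\kappa_\sigma^2-c_\sigma}{\kappa_\sigma^2-\tilde c_\sigma}\right|\right|.$$

We claim that the numbers

$$N_j=\sup\{|\Phi_j(P)|:P\in X,\ |\gamma|\le r/2\}$$

are bounded in $j$, and that $\limsup_{|j|\to\infty}N_j\le C_*$.

Take a point of $\bar X_r$ with $|\gamma|\le r/2$. Choose a closed coordinate disc $B$ around it, with the high signs fixed. By Lemma 3.1(1), we can arrange that none of the countably many functions $F,\tilde F,F\circ\iota_j,\tilde F\circ\iota_j$ vanishes on $\partial B$.

The maps $\iota_j$ tend uniformly to the identity as $|j|\to\infty$. Hence these functions have a common positive lower bound in modulus on $\partial B\times W$, for some neighbourhood $W$ of the given high signs.

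On $X\cap(\partial B\times W)$, Lemma 3.1(3) bounds $\Phi_j$ for low $j$. For high $j$, Lemma 3.1(2) and (3.4) show that $Q_j$ and $Q_j\circ\iota_j=1/Q_j$ are both $1+O(e^{-\delta|j|})$. The same holds for $\tilde Q_j$. By (3.3),

$$\frac{a_j'}{a_j}=\frac{(t_j+s_j)^2}{\kappa_\sigma^2-c_\sigma}\cdot\frac{1+\theta_j\circ\iota_j}{1+\theta_j}.$$

If $\operatorname{Re}s_j>0$, then $(t_j+s_j)/(\tilde t_j+s_j)\to1$, and the other sign follows by taking reciprocals. Thus $|\Phi_j|$ is bounded, and is at most $C_*+o(1)$, on $X\cap(\partial B\times W)$.

The maximum principle extends these bounds to $X\cap(B\times W)$. Finitely many such neighbourhoods cover the compact set $\{|\gamma|\le r/2\}\subset\bar X_r$. This proves the claim.

*Step 2: vertical strips.* By (2.6b), adding $2\pi in$ to $\gamma$ amounts to replacing $j$ by $j+n$. Fix $j$ from now on. Step 1 shows that $\Phi_j$ is bounded over each vertical strip, uniformly over all sheets. It also shows that in each strip

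$$\limsup_{|\operatorname{Im}\gamma|\to\infty}|\Phi_j|\le C_*.\tag{3.5}$$

*Step 3: half-planes.* Consider the part $\operatorname{Re}\gamma\le-1$ of a half-sheet. Subtract from $\Phi_j$ the Poisson integral of its bounded boundary values. The remainder vanishes on the boundary and has polynomial growth by Lemma 3.2. By reflection it is a harmonic polynomial.

This polynomial is bounded on each vertical line, so it equals $c(\operatorname{Re}\gamma+1)$. The bound (3.5) does not depend on the line, so $c=0$. The same argument applies for $\operatorname{Re}\gamma\ge1$. Hence $|\Phi_j|$ is bounded on all of $X$ by its supremum over $|\operatorname{Re}\gamma|\le1$.

*Step 4: vanishing.* Let $\Psi(\gamma)$ be the supremum of $|\Phi_j|$ over the fibre above $\gamma$. Interior gradient estimates in the local coordinates show that $\Psi$ is continuous. It is subharmonic away from the branch points, and hence everywhere. A bounded subharmonic function on $\mathbb C$ is constant.

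Above a zero of $s_j$, every point is fixed by $\iota_j$, so $\Psi=0$ there. Therefore $\Phi_j=0$, and $R_j/\tilde R_j$ is constant. By (2.5) the constant is 1.

Finally, change the signs in a finite set $E$ one at a time. This expresses $\det(1+2\operatorname{diag}(s)G)[E]$ as a product of values of the $R_j$. These determinants therefore agree for the two waveguides. Expanding them in principal minors and using induction on $|E|$ completes the proof. ∎

## 4. Uniqueness for gratings

In this section $q$ satisfies the following additional condition. It is not imposed on $\tilde q$.

**(G)** There are $x_-<x_0<x_1<x_+$ such that $q=c_+$ for $x_1<x<x_+$. For $x_0<x<x_1$, $q$ is constant between finitely many disjoint straight walls

$$z=z_e+\lambda_e(x-x_1).$$

The points $z_e\in\mathbb T$ are distinct, and $q$ jumps by $J_e\neq0$ across wall $e$ in the direction of increasing $z$. The step function $J(z)=q(x_1-0,z)$ has minimal period 1.

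Rectangular teeth correspond to $\lambda_e=0$. A grating next to the other cladding is treated by exchanging the two sides.

Since $J$ is real and has minimal period 1, the set

$$\mathcal N=\{n\ne0:\hat J(n)\ne0\}$$

is symmetric and generates $\mathbb Z$.

### 4.1. Structure of the Green's matrix

Condition (G) enters through the next two lemmas, which are proved in Appendix B. An integer index $k$ stands for $(+,k)$.

**Lemma 4.1 (Corners excite infinitely many harmonics).** *Suppose $v\ne0$ and $M(\gamma,s)v$ is a finite linear combination of the $e_l$, possibly zero. Then $v_k\ne0$ for infinitely many $k$.*

**Lemma 4.2 (High harmonics).** *Fix a constant, finitely supported $h$. For large $|k|,|l|$, put*

$$\nu_k=(t_k-s_k)e^{t_k(x_+-x_1)},\qquad T_{lk}=\nu_l\nu_kG^h_{lk}.$$

*The following limits hold uniformly on compact subsets of $X$ where $M^h$ is invertible.*

1. *For fixed $n\ne0$, $|k|\,T_{k+n,k}\to\hat J(n)/(4\pi)$ as $|k|\to\infty$.*
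2. *$klT_{lk}\to0$ if $|k|,|l|\to\infty$ and $|l/k|$ tends to $0$ or $\infty$.*
3. *There are $k_0\in\mathbb Z$, $B\ne0$ and a sequence of integers $p\to\infty$ such that, for $\alpha,\beta\in\{1,2\}$,*

$$p^2T_{-\beta p,\,k_0+\alpha p}\to\frac{B}{(\alpha+\beta)^2},\qquad p^2T_{k_0+\alpha p,\,-\beta p}\to\frac{\bar B}{(\alpha+\beta)^2}.$$

We deduce that the harmonics cannot be decoupled at any point of $X$.

**Lemma 4.3 (Connectivity).** *Let $P_0\in X$, and let $h$ be constant and finitely supported, with $\det(1-hG)\not\equiv0$. Draw an arrow $l\to j$ when $\operatorname{ord}_{P_0}G^h_{jl}\le0$. The resulting graph on $I$ is strongly connected.*

*Proof.* Take a small closed disc around $P_0$ in which $M^h$ is invertible, except possibly at $P_0$. For large indices the $\nu_k$ have no zeros in this disc.

Suppose a constant multiple of $T_{lk}$ is uniformly close to a nonzero constant on the boundary circle. Its winding number is then zero. Its only possible pole is $P_0$, so its order there is at most zero.

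Lemma 4.2(1) thus gives arrows $k\to k+n$ for each $n\in\mathcal N$ and all large $|k|$. Hence all large positive $k$ lie in one strong component, and so do all large negative $k$. By Lemma 4.2(3) these two components coincide.

Now let $l\in I$, and let $v$ be the leading Laurent coefficient of $(M^h)^{-1}e_l$ at $P_0$. It occurs at an order at most zero, and $M^h(P_0)v$ is $e_l$ or $0$. Lemma 4.1 gives arrows $l\to k$ with $|k|$ arbitrarily large. The same argument for the adjoint, which is again of the form (2.2), gives arrows $k\to l$. ∎

Let $K$ be the field of meromorphic functions on $X$. By Lemma 4.3, $G$ is irreducible over $K$. By (2.6a), an automorphism of $K$ maps $G$ to its transpose. In particular, $G[Y,Z]$ and $G[Z,Y]$ have equal rank.

A *cut* of $E\subset I$ is a partition $E=Y\sqcup Z$ with $|Y|,|Z|\ge2$ and $\operatorname{rank}_KG[Y,Z]\le1$.

**Lemma 4.4 (Absence of cuts).** *The set $I$ has no cut. Moreover, every finite subset of $I$ lies in a finite set $E$, with $|E|\geq4$, such that $E$ has no cut and $G[E]$ is irreducible.*

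*Proof.* Suppose $I=Y\sqcup Z$ is a cut. Evaluate $G$ at a point that is not an eigenvalue.

Let $n\in\mathcal N$, and suppose that infinitely many $k$ satisfy $k\in Z$ and $k+n\in Y$. Choose two of them, $k$ and $k'$, with $|k|$ and $|k'/k|$ large. By Lemma 4.2(1,2), the minor with rows $k+n,k'+n$ and columns $k,k'$ is nonzero. This is a contradiction, and the same holds with $Y$ and $Z$ exchanged.

Since $\mathcal N$ generates $\mathbb Z$, all large positive $k$ lie on one side of the cut, and so do all large negative $k$. The matrix $[(\alpha+\beta)^{-2}]_{\alpha,\beta=1}^2$ is nonsingular. By Lemma 4.2(3), both tails therefore lie on the same side, say $Y$.

Take distinct $l,l'\in Z$. A nontrivial combination $v$ of $M^{-1}e_l$ and $M^{-1}e_{l'}$ has $v_j=0$ for all $j\in Y$. This contradicts Lemma 4.1.

The passage to finite sets is given in Appendix C. ∎

We also need the following algebraic fact, proved in the same appendix.

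**Lemma 4.5 (Cycles).** *If all principal minors of a finite matrix $A$ of meromorphic germs are holomorphic, then so are all cycle products $A_{j_1j_2}A_{j_2j_3}\cdots A_{j_nj_1}$.*

### 4.2. The uniqueness theorem

We use two published results.

- **Loewy [13].** Let $A,\tilde A$ be $n\times n$ matrices over a field, $n\ge4$, with equal corresponding principal minors. Suppose $A$ is irreducible. Suppose also that for each partition with $|Y|,|Z|\ge2$, one of $A[Y,Z]$ and $A[Z,Y]$ has rank at least 2. Then $\tilde A$ or $\tilde A^T$ is diagonally similar to $A$.
- **Blåsten, Imanuvilov and Yamamoto [1, Theorem 2.2].** In a bounded smooth planar domain, the Cauchy data of the $H^1$ solutions of $\Delta u+qu=0$ determine $q\in L^p$, $p>2$.

**Theorem 4.6 (Eigenvalues determine the waveguide).** *Assume (A). Let $q$ be a cladded waveguide satisfying (G), and let $\tilde q$ be any cladded waveguide isospectral to $q$. Then there are $\tau_1,\tau_2\in\mathbb R$ and a sign such that*

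$$\tilde q(x,z)=q(x+\tau_1,\pm z+\tau_2)\quad\text{almost everywhere}.$$

*Proof.*

*Step 1: diagonal similarity.* By Theorem 3.3 and Lemma 4.4, Loewy's theorem applies over $K$ on an increasing sequence of finite sets exhausting $I$. One of its two alternatives occurs infinitely often. After reflecting $\tilde q$ in $z$ if necessary, we obtain

$$\tilde G_{jl}=d_jG_{jl}d_l^{-1},\qquad d_j\in K\setminus\{0\},\qquad d_{(+,0)}=1.\tag{4.1}$$

Irreducibility makes the normalized $d_j$ unique on each of the finite sets, so the choices are consistent.

By (2.3), the same $d_j$ conjugate $G^h$ to $\tilde G^h$. Sign changes are modifications of this kind, so uniqueness gives $d_j\circ\iota_l=d_j$. Thus each $d_j$ is a meromorphic function of $\gamma$ alone.

*Step 2: the $d_j$ have no zeros or poles.* Fix $P_0\in X$. Choose a constant, finitely supported $h$ that minimizes $m^h(P_0)$. By (2.3), $\det(1-h'G^h)$ is holomorphic at $P_0$ for every constant, finitely supported $h'$. Hence all principal minors of $G^h$ are holomorphic there. By Lemma 4.5, so are all cycle products.

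By Lemma 4.3, any off-diagonal entry can be completed to a cycle using entries of order at most zero. Therefore every entry of $G^h$ is holomorphic at $P_0$.

It follows that $M^h(P_0)$ is invertible. Otherwise, let $Q\neq0$ be the leading coefficient of the pole of $(M^h)^{-1}$. Each $Qe_l$ lies in the kernel of $M^h(P_0)$ and has zero trace, so $Qe_l=0$ by Lemma 4.1. The range of $Q^*$ then consists of kernel elements of the adjoint with zero trace. This forces $Q=0$, a contradiction.

Isospectrality, Theorem 3.3 and (2.3) now give $\tilde m^h(P_0)=m^h(P_0)=0$. Thus $\tilde G^h$ is holomorphic at $P_0$ as well. For every arrow $l\to j$, (4.1) yields

$$\operatorname{ord}_{P_0}d_j\ge\operatorname{ord}_{P_0}d_l.$$

By strong connectivity all these orders are equal, and by the normalization they are zero.

*Step 3: the $d_j$ are exponentials of polynomials.* Each $d_j$ is a product of quotients $\tilde G_{lp}/G_{lp}$ along a path. Lemma 3.2 and a gradient estimate show that the entire function $g=\partial_\gamma\log d_j$ satisfies

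$$|g|\le C\big(1+|\gamma|+|\operatorname{Re}\gamma|^{-1}\big)^N$$

for some integer $N$. On $|\gamma|=r$ we have $|\gamma^2+r^2|=2r|\operatorname{Re}\gamma|$. The maximum principle for $(\gamma^2+r^2)^Ng$ bounds $g$ on $|\gamma|\le r/2$ by a power of $r$. Hence $g$ is a polynomial.

*Step 4: the side $x_+$.* The uniqueness of $d$, together with (2.6), gives

$$d_j(\gamma)\overline{d_j(-\bar\gamma)}=1,\qquad d_{j+n}(\gamma)=d_j(\gamma+2\pi in)\,d_n(\gamma),\qquad d_{-j}(\bar\gamma)=\overline{d_j(\gamma)}.\tag{4.2}$$

Let $n\in\mathcal N$. The function $p=\log|d_n|$ is a harmonic polynomial, odd in $\operatorname{Re}\gamma$. At a point of $X$ that is not an eigenvalue, and for large $|k|$,

$$d_n(\gamma+2\pi ik)=\tilde G_{k+n,k}/G_{k+n,k}.$$

The numerator is bounded in $k$, and Lemma 4.2(1) bounds the denominator from below. Thus, for all $\gamma$ outside a countable set,

$$\limsup_{|k|\to\infty}\frac{p(\gamma+2\pi ik)}{|k|}\le4\pi(x_+-x_1).$$

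By oddness the same bound holds for $-p$. Hence

$$p=p_0(\operatorname{Re}\gamma)+p_1(\operatorname{Re}\gamma)\operatorname{Im}\gamma,$$

where $p_1$ is a bounded odd polynomial. So $p_1=0$, and harmonicity gives $p=c\operatorname{Re}\gamma$.

By (4.2), we also have $\log|d_{-n}|=c\operatorname{Re}\gamma$ and $d_{-n}(\gamma+2\pi in)d_n(\gamma)=1$. Therefore $c=0$, and $d_n$ is a constant of modulus one.

Since $\mathcal N$ generates $\mathbb Z$, (4.2) shows that $d_n=e^{2\pi in\tau}$ for all $n$, with some real $\tau$. After translating $\tilde q$ in $z$, we have $d_n=1$ for all $n$.

*Step 5: the width and the side $x_-$.* We use Thomas's estimate [16]. Let $\gamma=-\rho+i\pi$ with $\rho\to+\infty$, on the sheet where all $\operatorname{Re}s_j<0$. The symbol of

$$\mathcal L=-(\Delta+2\gamma\partial_z+\gamma^2)$$

on $\mathbb R\times\mathbb T$ has imaginary part of modulus at least $2\pi\rho$. Hence $\|\mathcal L^{-1}\|\le1/(2\pi\rho)$ on $L^2$. In particular, these points are not eigenvalues for large $\rho$.

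The function $g_\sigma=e^{i\gamma|x-x_\sigma|}/(-2i\gamma)$ solves $\mathcal Lg_\sigma=\delta(x-x_\sigma)$ and has $L^2$ norm $O(1/\rho)$. The decaying extension $v$ of $M^{-1}e_{(\sigma,0)}$ satisfies $v=g_\sigma+\mathcal L^{-1}qv$, so its $L^2$ norm is $O(1/\rho)$ too. With $L=x_+-x_-$, we obtain

$$G_{(-\sigma,0),(\sigma,0)}=g_\sigma(x_{-\sigma})+\int g_{-\sigma}\,qv=\frac{e^{i\gamma L}}{-2i\gamma}+O(\rho^{-2}).$$

The same formula holds for $\tilde q$. By (4.1), both $d_{(-,0)}$ and its reciprocal equal

$$e^{i\gamma(\tilde L-L)}\big(1+O(1/\rho)\big).$$

Taking the modulus of their product gives $\tilde L=L$. Then $d_{(-,0)}\to1$ along the half-line. By Step 3, $d_{(-,0)}\equiv1$, and by (4.2) all $d_j$ equal 1.

*Step 6: recovery of $q$.* Translate $\tilde q$ in $x$ so that the two cells coincide. Take $P_0$ above $\gamma=0$, and take $h$ as in Step 2. Both modified operators are invertible at $P_0$, and $G^h=\tilde G^h$ there.

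The solutions of $\Delta v+qv=0$ and $\Delta\tilde v+\tilde q\tilde v=0$ with the same Robin data therefore have the same trace. This holds first for trigonometric polynomials, and by density for all data in $H^{-1/2}$. Hence the two sets of Cauchy data coincide.

The map $\zeta=e^{2\pi(x+iz)}$ takes $S_0$ to an annulus and $q$ to the bounded potential $q/(2\pi|\zeta|)^2$. By [1], $q=\tilde q$. ∎

## 5. Isospectral waveguides

Step 2 above fails for some smooth media, because a harmonic can decouple from all the others at an isolated value of $\gamma$. This leads to non-uniqueness.

**Theorem 5.1 (Smooth isospectral pairs).** *Assume (A), and let $c>0$ with $c\ne\kappa_\pm^2$. There are isospectral, non-congruent, positive cladded waveguides with $x_\pm=\pm1$ that are smooth and arbitrarily close to $c$, uniformly on $|x|<1$.*

*Proof.*

*Step 1: construction.* Choose an even function $g\in C_c^\infty(-\frac12,\frac12)$ that is not a constant multiple of a real function. For small $\varepsilon>0$, put

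$$f=\operatorname{Re}\big(g(x)e^{2\pi iz}\big),\qquad \xi=x+\varepsilon f_x.$$

Let $\zeta$ be constant along the gradient lines of $\xi$, with $\zeta=z$ for $x\le-\frac12$. These lines are symmetric under $x\mapsto-x$, so $\zeta=z$ for $x\ge\frac12$ as well. The function $\zeta-z$ is periodic in $z$, and $\zeta=z-\varepsilon f_z+O(\varepsilon^2)$ in every $C^n$ norm.

Put $w=(|\nabla\zeta|/|\nabla\xi|)^{1/2}$. Then

$$\nabla\zeta=w^2(\nabla\xi)^\perp,$$

where $\perp$ is rotation by $\pi/2$. Fix $\alpha>0$, let $\lambda=\sqrt{\alpha^2+c}$, and define for $|x|<1$

$$q_\pm=\lambda^2|\nabla\xi|^2-\alpha^2|\nabla\zeta|^2-\frac{\Delta w}{w}\pm2\alpha\Delta\zeta.\tag{5.1}$$

Both functions equal $c$ for $\frac12\le|x|<1$, and both are $c+O(\varepsilon)$. Extend them by the prescribed exterior constants. We take $q=q_-$ and $\tilde q=q_+$.

Define real functions $u_1,u_2$ and $A$ by

$$u_1+iu_2=we^{\alpha\zeta+i\lambda\xi},\qquad A=\frac{\lambda}{2\alpha}e^{2\alpha\zeta}.$$

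Then $(u_1\nabla u_2-u_2\nabla u_1)^\perp=\nabla A$, so $\Delta(u_1+iu_2)/(u_1+iu_2)$ is real. Using $\operatorname{div}(w^{-2}\nabla\zeta)=0$, we find that it equals $-q$. Thus $u_1$ and $u_2$ solve (1.1) in the slab, and

$$\tilde q=q+2\Delta\log A.$$

*Step 2: the transformation.* Let $u=e^{\gamma z}v$ solve (1.1) in the slab, with $v$ periodic and $\operatorname{Re}\gamma\ne\pm\alpha$. There are unique functions $A_1,A_2$ that are multiplied by $e^{\gamma+\alpha}$ under $z\mapsto z+1$ and satisfy

$$\nabla A_1=(u_2\nabla u-u\nabla u_2)^\perp,\qquad \nabla A_2=(u\nabla u_1-u_1\nabla u)^\perp.$$

Write $[a,b]=(\nabla a)^\perp\cdot\nabla b$, and put

$$N=uA+u_1A_1+u_2A_2,\qquad T=u[u_1,u_2]+u_1[u_2,u]+u_2[u,u_1].$$

Differentiation gives $\nabla N=A\nabla u+A_1\nabla u_1+A_2\nabla u_2$, and then

$$\Delta N=-qN+2T,\qquad \nabla A\cdot\nabla N=AT-[u_1,u_2]N,\qquad \Delta A=-2[u_1,u_2].$$

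Hence

$$A\Delta N-2\nabla A\cdot\nabla N+N\Delta A+qAN=0.$$

This says that $\tilde u=N/A$ solves $\Delta\tilde u+\tilde q\tilde u=0$.

In the claddings, $u_n=e^{\alpha z}\phi_n(x)$ for $n=1,2$. Let $W$ denote the Wronskian. A harmonic $e^{\gamma_kz}\phi(x)$ of $u$ contributes

$$\frac{e^{(\gamma_k+\alpha)z}}{\gamma_k+\alpha}W(\phi_2,\phi)\quad\text{to }A_1,\qquad \frac{e^{(\gamma_k+\alpha)z}}{\gamma_k+\alpha}W(\phi,\phi_1)\quad\text{to }A_2.$$

Since $\phi_1W(\phi_2,\phi)+\phi_2W(\phi,\phi_1)=-\lambda\phi$, the map $u\mapsto\tilde u$ multiplies this harmonic by

$$d_{(\pm,k)}=\frac{\gamma_k-\alpha}{\gamma_k+\alpha}.$$

Consequently $\tilde G_{jl}=d_jG_{jl}d_l^{-1}$, and all principal minors of $G$ and $\tilde G$ agree on $X$.

*Step 3: multiplicities.* By (2.3), it suffices to find, for each $P_0\in X$, one finitely supported $h$ for which $M^h(P_0)$ and $\tilde M^h(P_0)$ are both invertible.

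For the constant medium $c$, the problem splits into the operators $-\partial_x^2-(\gamma_k^2+c)$ on $(-1,1)$, with Robin conditions. For large $|k|$ these are coercive, with inverses of $L^2$ norm at most 1.

For each remaining $k$, we may impose either $\partial_\nu v=0$ or $\partial_\nu v=-v$ at both ends. The two spectra of $-\partial_x^2$ interlace strictly. Their elements are $(\pi n/2)^2$ and $(\pi n/2)^2+2+o(1)$, so the spectra have a positive distance $2c_0$. One of the two choices therefore gives an inverse of norm at most $1/c_0$.

If $|q_\pm-c|<\min(1,c_0)/2$ in the slab, both perturbed problems are invertible. This condition does not depend on $P_0$. Hence $m=\tilde m$ for small $\varepsilon$.

*Step 4: non-congruence.* Expanding (5.1) gives

$$q_\pm=c+\varepsilon\left(2\lambda^2f_{xx}+2\alpha^2f_{zz}+\tfrac12\Delta^2f\mp2\alpha\Delta f_z\right)+O(\varepsilon^2).$$

To first order, the coefficient of $e^{2\pi iz}$ has Fourier transform $\frac\varepsilon2\hat g\,p_\pm$ in $x$, where

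$$p_\pm(y)=\tfrac12(y^2+4\pi^2)^2-2\lambda^2y^2-8\pi^2\alpha^2\pm4\pi i\alpha(y^2+4\pi^2).$$

A congruence must fix $x_\pm$. Suppose the pair were congruent for a sequence $\varepsilon\to0$. Passing to a subsequence gives a real $\vartheta$ with

$$\hat g\,p_+=e^{i\vartheta}\hat g\,p_-\qquad\text{or}\qquad \hat g\,p_+=e^{i\vartheta}\,\widehat{\bar g}\,p_+ .$$

The first identity is impossible because $p_+$ and $p_-$ are not proportional. The second gives $g=e^{i\vartheta}\bar g$, contrary to the choice of $g$. ∎

## 6. Concluding remarks and outlook

Under (A), the eigenvalues of a cladded waveguide at one frequency determine the principal minors of its Green's matrix. Under (G) they determine the waveguide itself, up to congruence, and Theorem 5.1 shows that (G) cannot simply be dropped.

The results use the eigenvalues on all sheets, and we prove no stability estimate. The cladding is used in (3.4), which makes the estimates uniform over the sheets. Teeth in direct contact with the exterior, as in the benchmark of [9], are therefore not covered. Neither is the case $\kappa_-=\kappa_+$, where the signs on the two sides change together and only block principal minors appear. It would also be interesting to know whether every isospectral pair of cladded waveguides arises from congruences and transformations like the one in Section 5.

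## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We work on the inner cell. Let $H_1$ consist of the $v\in H^1$ that satisfy $v_j=0$ for low $j$ and are orthogonal to all Neumann eigenfunctions with eigenvalue at most $(C_1r)^2$. Its codimension is $O(r^2)$.

On $H_1$ we have $\|v\|_{L^2}\le\|\nabla v\|_{L^2}/(C_1r)$. For large $C_1$, (3.4) therefore gives

$$\operatorname{Re}(M^\circ v,v)\ge\tfrac12\|v\|_{H^1}^2,\qquad v\in H_1.$$

The Schur complement on $H_1^\perp$ has the form

$$A=A_0-\sum_{j\text{ low}}\mu_je_je_j^*,\qquad \|A_0\|\le Cr^4.$$

By (3.4), $A_0$ is holomorphic in $\gamma$ and continuous in the high signs. Define

$$F=\Big(\prod_{j\text{ low}}a_j\Big)\det A.$$

Both $\det A$ and $\operatorname{adj}A$ are affine in each low $\mu_j$, so the product of the $a_j$ removes their poles. Cauchy's estimate on $|\mu_j|=1$ bounds their coefficients by $e^{Cr^3}$. There are $O(r)$ low indices, and $|a_j|,|b_j|\le e^{Cr}$ for each of them. Together with the block inversion formula, this proves (2) and the second assertion of (1).

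Part (3) follows from (3.2). For (4), note that $A^{-1}$ is a compression of $(M^\circ)^{-1}$. Hence $|\det A(P_0)|\ge e^{-Cr^2}$. Moreover, $\inf_j|a_j(P_0)|>0$ by (3.3).

It remains to prove that $F\not\equiv0$ on each component. For $\gamma=\rho+i\pi$, the operator $\Delta+2\gamma\partial_z+\gamma^2$ with Dirichlet conditions is normal. Its eigenvalues have imaginary parts of modulus at least $2\pi|\rho|$. By analytic Fredholm theory, the Dirichlet problem for (1.2) is therefore uniquely solvable outside a discrete set of $\gamma$.

In the given component, choose a point above such a $\gamma$ at which $s_ja_ja_j'\ne0$ for all $j$. This excludes only countably many points.

For large $n$, the compression of $M^\circ$ to $\{v:v_j=0\text{ for }|j|\le n\}$ is invertible. Otherwise, take unit vectors in its kernel along a sequence $n\to\infty$. Any weak limit solves the homogeneous Dirichlet problem, and so is zero. The vectors then tend to zero in $L^2$, which contradicts Gårding's inequality.

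The determinant of the corresponding Schur complement is affine in each $\mu_j$ with $|j|\le n$, and its top coefficient is $\pm1$. Since $\mu_j\ne\mu_j'$, it cannot vanish on the whole product of the sets $\{\mu_j,\mu_j'\}$. Thus finitely many sign changes make $M^\circ$ invertible.

For large $r'$, the new point and the original one lie in the same component of $\bar X_{r'}$. The function $F$ for radius $r'$ is not identically zero there. Hence $M^\circ$ is invertible on a dense subset of that component, and in particular at points near the original one. This proves (1). ∎

*Proof of Lemma 3.2.* Consider a left half-sheet, and fix a generic point $\gamma_0$ on it. By Lemma 3.1 and (3.1), for large $r$ we can write $U=f/g$ on its part $|\gamma|<3r$. Here $f$ and $g$ are holomorphic, with

$$|f|,|g|\le1,\qquad |f(\gamma_0)|,|g(\gamma_0)|\ge e^{-Cr^3}.$$

On the disc $|\gamma+r|<r$, divide $f$ and $g$ by the Blaschke product of their common zeros. This expresses $\log|U|$ as a difference of two nonnegative harmonic functions, each at most $Cr^3$ at $\gamma_0$.

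Given $\gamma$, take

$$r=C\,\frac{1+|\gamma|^2}{\min(1,|\operatorname{Re}\gamma|)}.$$

Then $\gamma$ and $\gamma_0$ lie in the disc, at distances at least $|\operatorname{Re}\gamma|/2$ and $|\operatorname{Re}\gamma_0|/2$ from its boundary. Harnack's inequality gives the claim. Right half-sheets are treated in the same way. ∎

## Appendix B. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Suppose only finitely many $v_k$ are nonzero. By the boundary condition, both Cauchy data of $v$ at $x_+$ are trigonometric polynomials. Thus $u=e^{\gamma z}v$ has analytic Cauchy data on $x=x_1$.

Consider a corner $(x_1,z_e)$, and let $q_1\ne q_2$ be the values of $q$ on the two sides of its wall. Near the corner, let $u_n$ be the Cauchy–Kovalevskaya solution of $(\Delta+q_n)u_n=0$ with these data. By Holmgren's theorem and analyticity, $u=u_n$ in the corresponding sector.

Since $u\in H^2_{\rm loc}$, the analytic function $u_1-u_2$ vanishes to second order on the line $x=x_1$ and on the line containing the wall. It is annihilated by $(\Delta+q_1)(\Delta+q_2)$.

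If it is nonzero, its lowest homogeneous Taylor term is biharmonic and vanishes to second order on both lines. This term has degree $n+1\ge4$. Use polar coordinates in which the lines have angles $0$ and $\beta\in(0,\pi)$. The conditions at angle $0$ make the angular factor a combination of

$$\sin n\theta\,\sin\theta\qquad\text{and}\qquad n\cos n\theta\,\sin\theta-\sin n\theta\,\cos\theta.$$

Their Wronskian at $\beta$ is $\sin^2n\beta-n^2\sin^2\beta<0$. No nonzero combination can therefore have a double zero at $\beta$.

Hence $u_1=u_2$, and so $(q_1-q_2)u_1=0$. Thus $u$ vanishes on an open set, and unique continuation gives $v=0$. ∎

*Proof of Lemma 4.2.* Take $k\ne l$ so large that neither frequency occurs in the support of $h$. Put $V=q-c_+$ and

$$\phi_k=e^{t_k(x-x_1)+2\pi ikz},\qquad \psi_l=e^{\bar t_l(x-x_1)+2\pi ilz}.$$

Integration by parts gives $M^h\phi_k=\nu_ke_k-f_k$, where

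$$(f_k,w)_H=\int_{S_0}V\phi_k\bar w+(t_k+s_{(-,k)})e^{t_k(x_--x_1)}\bar w_{(-,k)}.$$

In the same way, $(M^h)^*\psi_l=\bar\nu_le_l-g_l$. Since $(\phi_k)_l=0$, these identities imply

$$T_{lk}=(f_k,\psi_l)_H+\big((M^h)^{-1}f_k,g_l\big)_H.\tag{B.1}$$

We claim that $\|f_k\|=o(1/|k|)$. For $\|w\|_H\le1$, the traces $w(x,\cdot)$ lie in a compact subset of $L^2(\mathbb T)$. So do the functions $V(x,\cdot)$ for $x_0<x<x_1$. Their products lie in a compact subset of $L^1(\mathbb T)$, so their Fourier coefficients tend to zero uniformly. Integration in $x$ contributes a factor $O(1/|k|)$.

The region $x<x_0$ and the boundary term are exponentially small, and $V=0$ for $x_1<x<x_+$. This proves the claim. Likewise $\|g_l\|=o(1/|l|)$.

Put $n=l-k$. In the grating layer,

$$\int_{\mathbb T}Ve^{-2\pi inz}\,dz=\frac1{2\pi in}\sum_eJ_ee^{-2\pi in(z_e+\lambda_e(x-x_1))}.$$

Thus (B.1) becomes, as $\min(|k|,|l|)\to\infty$,

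$$T_{lk}=\frac1{2\pi in}\sum_e\frac{J_ee^{-2\pi inz_e}}{t_k+t_l-2\pi in\lambda_e}+o\Big(\frac1{|kl|}\Big).\tag{B.2}$$

Since $t_k=2\pi|k|+O(1)$, parts (1) and (2) follow.

The $z_e$ are distinct, so there is an integer $k_0$ for which

$$B=\frac{i}{4\pi^2}\sum_e\frac{J_ee^{2\pi ik_0z_e}}{1+i\lambda_e}\ne0.$$

By Dirichlet's approximation theorem, there are integers $p\to\infty$ with $e^{2\pi ipz_e}\to1$ for every $e$. Substitution in (B.2) gives (3). All the estimates are uniform on the stated compact sets. ∎

## Appendix C. Two matrix arguments

*Completion of the proof of Lemma 4.4.* Let $E_0\subset I$ be finite, with $|E_0|\ge4$. Call $E\supset E_0$ *good* if it has the following property. Whenever $E=Y\sqcup Z$, $\operatorname{rank}G[Y,Z]\le1$ and $|Y\cap E_0|\ge2$, the set $Z\cap E_0$ is either empty or a single index $l$ with $G[Y,\{l\}]\ne0$.

The set $I$ is good, because it has no cut and $G$ is irreducible. Some finite set is good as well. Otherwise, choose a violating partition for each set of a finite exhaustion of $I$. A pointwise convergent subsequence gives a violating partition of $I$.

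Let $E$ be a good set of least cardinality, and suppose it has a cut $Y\sqcup Z$. We may assume $|Y\cap E_0|\ge2$. Since $E$ is good, we can choose $l\in Z$ such that $Z\cap E_0\subset\{l\}$ and all columns of $G[Y,Z]$ are multiples of column $l$. By (2.6a), all rows of $G[Z,Y]$ are multiples of row $l$.

Extend any partition of $Y\cup\{l\}$ to $E$ by putting all of $Z$ on the side of $l$. This only adds multiples of an existing row or column to the off-diagonal block. It changes neither the rank, nor the partition of $E_0$, nor whether an existing column vanishes. Hence $Y\cup\{l\}$ is good, contradicting minimality.

Thus $E$ has no cut. A partition of $E$ with a zero off-diagonal block would be a cut, or would become one after moving a single index. Hence $G[E]$ is irreducible. ∎

*Proof of Lemma 4.5.* Give the arc $(j,l)$ the weight $\operatorname{ord}A_{jl}$. Suppose the least mean weight $\lambda$ of a simple cycle is negative. Take a shortest cycle of mean $\lambda$, and let $E$ be its vertex set.

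Every term of $\det A[E]$ has order at least $\lambda|E|$. Equality holds only for a cycle of mean $\lambda$ through all of $E$.

Suppose there are two such cycles. An arc of the second that is not in the first closes a shorter cycle with part of the first. Remove this shorter cycle from the union of the two, counted with multiplicity. What remains is a union of cycles, each of mean at least $\lambda$. The shorter cycle thus has mean at most $\lambda$, a contradiction.

Hence exactly one term has order $\lambda|E|<0$. So $\det A[E]$ has a pole, contrary to the hypothesis. ∎
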